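# Exact Error Rates for Shift Tests with Data-Dependent Windows

Claude

*Autonomous unpublished manuscript*

The shift test ranks the association between two time series among the values obtained by displacing one of them, which is assumed stationary. Its error bound M/(N+1) requires the window of shifts to be fixed in advance. We remove this requirement. For any assignment of rank thresholds to windows, we determine exactly the largest probability, over all stationary nulls, that some window meets its threshold. For concave thresholds we give a closed-form bound, sharp to first order, of which M/(N+1) is the constant case. In particular, choosing the best window over J doublings of its width multiplies the error bound by 1+J/2, or by (1+J/2)^d for d-dimensional fields, and neither factor can be lowered. We also find the largest thresholds on smaller windows that can be added to the original test at no cost.

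Comparing an observed association with time-shifted copies allows for autocorrelation without modelling it. Harris (2020) proved that under independence and stationarity, the unshifted value ranks in the top M among the shifts −N to N with probability at most M/(N+1), and that this constant is optimal. Yuan and Shou (2024) developed the procedure as the truncated time-shift test, and Yao and Zhou (2026) used the same inequality to construct consistent tests. In all this work the window is chosen beforehand. Yet a good window must be much wider than the peak of association and narrower than the slow fluctuations around it, and neither scale is usually known. Sequential Monte Carlo tests let the number of comparisons depend on the data (Besag and Clifford, 1991; Fischer and Ramdas, 2024), but they rely on exchangeability, which shifted scores lack. Under stationarity alone, the only previous way we know to examine several windows is a union bound.

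This paper treats the choice of window as a boundary-crossing problem, in the spirit of Robbins (1970), and solves it for every boundary. We make no assumption beyond those of the original test.

## The test framework

Let $X$ and $Y$ be observed at times $0,\dots,T-1$, and let $V$ measure the association between two segments of length $D=T-2N$. Following Harris (2020), put
$$V_s=V(X[N:T-N],\,Y[s+N:s+T-N]),$$
where $X[u:v]$ lists the values at times $u,\dots,v-1$. Under the null hypothesis, $Y$ is stationary and independent of $X$, which makes $(V_s)$ stationary. For integers $a,b\ge0$ and $r\ge1$, write
$$m(a,b)=\sum_{s=-a}^{b}I(V_s\ge V_0),\qquad m_r=m(r-1,r-1).$$
The original test uses $r=N+1$, and Harris's theorem reads
$$\mathbb P(m_r\le M)\le M/r.\tag{1}$$

A *boundary* $B$ assigns a real threshold to each window $(a,b)$. The corresponding test rejects if $m(a,b)\le B(a,b)$ for at least one window, so windows with $B(a,b)<1$ are unused. Let $\pi(B)$ be the supremum of its rejection probability over all stationary processes $(V_s)$.

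Our main result evaluates $\pi(B)$. Divide a row of sites into consecutive parts of lengths $p\ge0$, $k\ge1$ and $q\ge0$. Call $(p,k,q)$ *feasible* if some window with $B(a,b)\ge k$ fits inside the row with its origin in the middle part. Define
$$G(n)=\max\{G(p)+k+G(q):\ (p,k,q)\text{ feasible},\ p+k+q=n\},\tag{2}$$
with $G(n)=0$ if there is no such triple. Then for every boundary (Theorem 4),
$$\pi(B)=\lim_{n\to\infty}G(n)/n.\tag{3}$$
When finitely many windows are used, this is a rational number given by a finite calculation (Theorem 5).

Often no calculation is needed. For every nonnegative concave function $f$ on $[0,\infty)$ and every integer $\ell\ge1$, Theorem 6 gives
$$\mathbb P\big(m_r\le f(r)\text{ for some }r\ge \ell\big)\ \le\ S:=\sum_{i=0}^\infty\frac{f(2^i\ell)}{2^{i+1}\ell}.\tag{4}$$
If the numbers $f(2^i\ell)$ are integers, the worst case is at least $S/(1+S)$. Taking $f\equiv M$ recovers (1). In general, examining *every* $r\ge\ell$ costs half of what a union bound would charge for $\ell,2\ell,4\ell,\dots$ alone.

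To scan the range $\ell\le r\le R$, write $R=\theta2^J\ell$ with $J$ an integer and $1\le\theta<2$. Then
$$\hat p=C\min_{\ell\le r\le R}\frac{m_r}{r},\qquad C=\frac{J+1+\theta}{2}\le1+\frac12\log_2\frac R\ell,\tag{5}$$
is a valid p-value, and $C$ is the smallest valid factor depending only on $R/\ell$. Some correction is necessary. If one rejects whenever $m_r\le\beta r$ for some $r\le R$, the worst-case probability of *not* rejecting has exact order $R^{\gamma-1}$, where $2^\gamma=1+(1-\beta)^\gamma$ (Theorem 8).

Certain windows can nevertheless be added for free. Let $1\le M\le N$ and $\alpha=M/(N+1)$, and define
$$B^*(a,b)=\alpha\min\{a+1,\ b+1,\ a+b+M-N\}\qquad(a,b\le N),\tag{6}$$
with $B^*=0$ elsewhere. Since $B^*(N,N)=M$, this test rejects whenever the original one does, yet $\pi(B^*)=\alpha$. It contains every other boundary test on the shifts $-N,\dots,N$ that includes the threshold $M$ at $(N,N)$ and has level $\alpha$ (Theorem 7).

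### Example

Suppose an analyst rejects if $m_{20}\le1$ or $m_{40}\le2$. Each rule has level 0.05, so a union bound gives 0.1. Inequality (4) gives $3/40$, and the exact worst case is $3/41$ (Appendix).

Next take $N=199$ and $M=10$, so that $\alpha=0.05$. Boundary (6) also rejects whenever $V_0$ is the strict maximum over $|s|\le105$, or over $-19\le s\le190$, even if every remaining shift exceeds it.

Finally, scanning can succeed where every fixed window fails. Let $U$ and $Z$ be independent series that are constant on blocks of lengths $n\lambda$ and $\lambda$ respectively, with uniformly random phases and independent Uniform$[0,1]$ block values. Put $X=Z$ and $Y=(U,Z)$. With $c$ the central time, let
$$V_s=U_{c+s}+I(Z_{c+s}=X_c)/n.$$
This is a small peak of width $\lambda$ on a slower background. Let $N+1=n^3$, suppose we know only that $\lambda\in\{1,n^2\}$, and let $n\to\infty$ with $\alpha\in(0,1)$ fixed.

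Consider the test $m_r\le\alpha r$ with $r$ chosen in advance. If $\alpha r<n^2$, its power at $\lambda=n^2$ is at most $1/n$, because $m_r\ge\min(r,n^2)>\alpha r$ unless $U$ changes within the peak. If $\alpha r\ge n^2$, then at $\lambda=1$ the window covers a growing number of blocks of $U$. Hence $m_r/(2r)-(1-U_c)\to0$ in probability, and the power tends to $\alpha/2$.

Now use (5) with $\ell=1$ and $R=n^3$, so that $C=O(\log n)$. For $r=\lceil C\lambda/\alpha\rceil$, the series $U$ is constant on the window with probability $1-O(n^{-1}\log n)$. In that case $m_r\le\lambda$ and $\hat p\le\alpha$. The power therefore tends to 1 for both values of $\lambda$.

### Discussion

Once a boundary is fixed, an analyst may inspect all the shifted scores and report any window that crosses it, or compute the scores progressively and stop at the first crossing. Equation (3) gives the exact cost of this freedom. Qualitative mixing assumptions cannot reduce the cost, because the worst case is approached by irreducible aperiodic Markov chains on finitely many states. The scanning bound also extends to random fields with a sharp constant (Theorem 9).

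The function $V$ and the segment of $X$ must be the same for all windows and chosen in advance. Our optimality statements concern boundary tests. We do not address other uses of the scores, or the factor of two between Harris's conservative and approximate tests.

Two ingredients of the proofs come from Harris (2020): examining the smallest member of a set of local maxima, which we iterate in Lemma 2, and using increasing runs in an extremal sequence, which we adapt in Lemma 3. Recurrences resembling (2) are classical in the analysis of algorithms, where splitting at powers of two is optimal for concave costs (Li and Reingold, 1989). The coefficient $1/\ln4$ of $\ln(R/\ell)$ in (5) also occurs in the gap problem of de Bruijn and Erdős (1949). Our proofs use neither of these last two results.

# Appendix

We first prove the exact formula (3), and then derive the explicit bounds from it. We write $x_+=\max(x,0)$.

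**Definition.** A site $t$ of a real sequence $(x_t)$ is a *crossing* if, for some $(a,b)$, at most $B(a,b)$ sites $s\in[t-a,t+b]$ have $x_s\ge x_t$. We call this interval a *witness* for $t$.

Written out, $(p,k,q)$ is feasible when there are $(a,b)$ and $j\in\{0,\dots,k-1\}$ with
$$B(a,b)\ge k,\qquad a\le p+j,\qquad b\le q+k-1-j.\tag{7}$$
Feasibility is preserved when $p$ or $q$ increases. By induction, $0\le G(n)\le n$.

**Lemma 1.** *For all $n,n'\ge0$, $G(n+n')\ge G(n)+G(n')$. Consequently $G$ is nondecreasing, and $G(n)/n$ converges to its supremum.*

**Proof.** Induct on $n+n'$. There is nothing to prove if $G(n)=G(n')=0$. Otherwise we may suppose that $G(n)=G(p)+k+G(q)$ for a feasible triple with sum $n$. The triple $(p,k,q+n')$ is also feasible, and $q<n$, so
$$G(n+n')\ge G(p)+k+G(q+n')\ge G(n)+G(n').$$
Convergence follows from Fekete's lemma for superadditive sequences. ∎

**Lemma 2.** *In any real sequence, at most $G(n)$ crossings have a witness contained in $[1,n]$.*

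**Proof.** For a set $A$ of such crossings, define
$$\Phi(A)=|A|+\sum_H G(|H|),$$
where $H$ ranges over the maximal runs of consecutive sites in $[1,n]\setminus A$. Since $|A|\le\Phi(A)$ and $\Phi(\emptyset)=G(n)$, it suffices to show that each nonempty $A$ has a proper subset $A'$ with $\Phi(A)\le\Phi(A')$.

Choose $t\in A$ with $x_t$ least, and a witness $W=[t-a,t+b]\subseteq[1,n]$. Put $k=|A\cap W|$ and $A'=A\setminus W$. Every member of $A$ has value at least $x_t$, so $1\le k\le B(a,b)$.

The interval $W$ lies in a single run $H$ of $[1,n]\setminus A'$, and $A\cap H=A\cap W$. Let $p$ and $q$ count the sites of $H\setminus A$ to the left and right of $t$. Let $j$ count the sites of $A\cap H$ to the left of $t$. Then $|H|=p+k+q$, and (7) holds because $W\subseteq H$.

By Lemma 1, the sites and runs inside $H$ contribute at most $G(p)+k+G(q)$ to $\Phi(A)$. By (2) this is at most $G(|H|)$, their contribution to $\Phi(A')$. All other contributions are unchanged. ∎

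**Lemma 3.** *For every $n$ there are distinct numbers $x_1,\dots,x_n$ such that at least $G(n)$ of the sites $1,\dots,n$ are crossings in every two-sided extension of this block.*

**Proof.** Induct on $n$, the case $G(n)=0$ being trivial. Let $(p,k,q)$ attain (2), with $a,b,j$ as in (7). Place the blocks already constructed for $p$ and $q$ at the two ends, adding a constant to one of them so that all values are distinct. They supply $G(p)+G(q)$ crossings whatever surrounds them.

Give the middle $k$ sites distinct values that exceed all values in the end blocks and increase on each side away from the site $c=p+j+1$. By (7), $[c-a,c+b]\subseteq[1,n]$.

Let $t$ be a middle site and put $e=|t-c|$. At most $e$ sites of $[t-a,t+b]$ fall outside $[1,n]$. Inside $[1,n]$, only middle sites can have value at least $x_t$, and the $e$ middle sites from $c$ up to but excluding $t$ have smaller values. The window therefore contains at most $e+(k-e)\le B(a,b)$ values that are at least $x_t$. Thus all $k$ middle sites are crossings. ∎

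**Theorem 4.** *For every boundary $B$,*
$$\pi(B)=\lim_{n\to\infty}\frac{G(n)}n=\sup_{n\ge1}\frac{G(n)}n.$$
*The supremum defining $\pi(B)$ is unchanged if restricted to stationary irreducible aperiodic Markov chains with finitely many states.*

**Proof.** Let $(V_s)$ be stationary, and let $P_L$ be the probability that 0 is a crossing with a witness having $a,b\le L$. Such a witness for a site in $[L+1,n-L]$ lies in $[1,n]$. Taking expectations in Lemma 2 gives $(n-2L)P_L\le G(n)$. Letting $n\to\infty$ and then $L\to\infty$ proves the upper bound.

For the lower bound, run repeatedly through the block of Lemma 3. After each pass, independently with probability $1/2$, insert one fixed value that is not in the block. This defines an irreducible Markov chain with cycles of lengths $n$ and $n+1$, so it is aperiodic. Each block value has stationary probability $1/(n+1/2)$. Hence 0 is a crossing with probability at least $G(n)/(n+1/2)$. Now let $n\to\infty$. ∎

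**Corollary.** *Let $(Y_t)_{t\in\mathbb Z}$ be stationary and independent of $X$, let $V$ be measurable, and let $B$ use only windows with $a,b\le N$. The boundary test rejects with probability at most $\lim G(n)/n$, and no smaller bound holds for all such $X$, $Y$ and $V$.*

**Proof.** The formula for $V_s$ makes sense for every $s\in\mathbb Z$. Shifting $Y$ preserves the joint law of $(X,Y)$, so $(V_s)$ is stationary and Theorem 4 applies. For sharpness, let $Y$ be one of the chains above, and let $V$ return the first entry of its $Y$ segment. ∎

We next reduce (3) to a finite calculation. For integers $k\ge1$ and $u\ge0$, call $(k,u)$ a *tile* if some window has $B(a,b)\ge k$ and $\min(a,b)\le u+k-1$.

**Theorem 5.** *Every tile satisfies*
$$\pi(B)\ge\frac{k+G(u)}{k+u}.\tag{8}$$
*If $B$ uses only windows with $a,b\le L$, and $K=\max\lfloor B(a,b)\rfloor\ge1$, then equality holds for some tile with $u\le2L+K$.*

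**Proof.** For a tile, $(u,k,q)$ or $(q,k,u)$ is feasible for all large $q$. Thus $G(q+u+k)\ge G(q)+k+G(u)$, and iteration gives (8).

Let $\rho\le1$ be the largest ratio in (8) among tiles with $u\le2L+K$. It suffices to prove
$$G(n)\le\rho n-(1-\rho)K\qquad(n\ge L).\tag{9}$$
For $L\le n\le2L+K$, this holds because $(K,n)$ is a tile. For larger $n$ a feasible triple exists. Take one attaining (2), and suppose $q\ge p$, the other case being symmetric. Then $L\le q<n$, so (9) holds at $q$ by induction.

It remains to check that $k+G(p)\le\rho(k+p)$. If $p<L$, this holds because $(k,p)$ is a tile. If $p\ge L$, it follows from (9) at $p$ and $k\le K$. Adding this inequality to (9) at $q$ proves (9) at $n$. ∎

In the first example, $B(19,19)=1$ and $B(39,39)=2$. Here $G(39)\ge1$, so the tile $(2,39)$ gives $\pi(B)\ge3/41$. Conversely, put $F(n)=(3n-76)_+/41$. Feasible triples have either $k=1$ and $p,q\ge19$, or $k=2$ and $p,q\ge38$. In both cases $F(p+k+q)\ge F(p)+k+F(q)$. Hence $G\le F$ by induction, and $\pi(B)=3/41$.

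**Theorem 6.** *Let $f:[0,\infty)\to[0,\infty)$ be concave, let $\ell\ge1$ be an integer, and put $\ell_i=2^i\ell$. Let $B(r-1,r-1)=f(r)$ for $r\ge\ell$, with $B=0$ elsewhere. Then*
$$\frac{S'}{1+S'}\le\pi(B)\le S,\qquad\text{where}\quad S=\sum_{i\ge0}\frac{f(\ell_i)}{\ell_{i+1}},\quad S'=\sum_{i\ge0}\frac{\lfloor f(\ell_i)\rfloor}{\ell_{i+1}}\ge S-\frac1\ell.$$
*If $S=\infty$, then $\pi(B)=1$.*

**Proof.** For the lower bound, put $k_i=\lfloor f(\ell_i)\rfloor$, $n_0=\ell$ and $n_{i+1}=2n_i+k_i$. Since $n_i\ge\ell_i$, we have $G(n_{i+1})\ge2G(n_i)+k_i$, by (2) if $k_i\ge1$ and by Lemma 1 otherwise. Writing $S_j'=\sum_{i<j}k_i/\ell_{i+1}$, we obtain $n_j=\ell_j(1+S_j')$ and $G(n_j)\ge\ell_jS_j'$. Thus $\pi(B)\ge S_j'/(1+S_j')$ for every $j$, which also settles the case $S=\infty$.

For the upper bound, note that the right derivative $f'$ is nonnegative and nonincreasing, and that $f'(x)\le f(\ell)/\ell$ for $x\ge\ell$. For $x\ge\ell$ define
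$$\sigma(x)=\sum_{i\ge0}\frac{f(\min(\ell_i,x))}{\ell_{i+1}},\qquad F(x)=x\sigma(x)-f(x),$$
and set $F(x)=0$ for $x<\ell$. Let $h(x)=1/\ell_{i+1}$ for $\ell_i\le x<\ell_{i+1}$. Then $h$ is nonincreasing, $\int_x^{2x}h=1/2$ for every $x\ge\ell$, and $\sigma'=hf'$ almost everywhere.

Since $\sigma(\ell)=f(\ell)/\ell$, we have $F(\ell)=0$ and $F'\ge\sigma-f'\ge0$ beyond $\ell$. So $F$ is nonnegative and nondecreasing, with $F(x)\le Sx$. We claim that
$$F(x+y)\ge F(x)+F(y)+f(x)\qquad(\ell\le x\le y).\tag{10}$$

The left side minus the right side equals
$$x[\sigma(x+y)-\sigma(x)]+y[\sigma(x+y)-\sigma(y)]-[f(x+y)-f(y)]=\int_x^{x+y}wf',$$
where $w=xh$ on $[x,y)$ and $w=(x+y)h-1$ on $[y,x+y]$. The function $w$ is positive on the first interval and nonincreasing on the second. There is therefore a point $z$ with $w\ge0$ to its left and $w\le0$ to its right. As $f'$ is nonincreasing, $\int wf'\ge f'(z)\int w$.

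Put $c=(x+y)/2$ and $\delta=\int_c^yh$. Then $\delta\le\int_c^{2c}h=1/2$, and $\int_x^ch\ge\delta$ because $h$ is nonincreasing. Hence
$$\int_x^{x+y} w=x\int_x^{2c}h+y\int_y^{2c}h-x\ \ge\ x(\tfrac12+\delta)+y(\tfrac12-\delta)-x=(y-x)(\tfrac12-\delta)\ge0.$$
This proves (10).

We now show by induction that $G(n)\le F(n+1)$. Take a feasible triple with sum $n$, satisfying (7) with $a=b=r-1$. The numbers $x=p+j+1$ and $y=q+k-j$ are both at least $r\ge\ell$, and their sum is $n+1$. Also $x\ge p+1$, $y\ge q+1$ and $k\le f(r)\le f(\min(x,y))$. Monotonicity of $F$ and (10) give
$$G(p)+k+G(q)\le F(x)+f(\min(x,y))+F(y)\le F(n+1).$$
Thus $G(n)\le S(n+1)$, and Theorem 4 completes the proof. ∎

Taking $f(r)=\beta\min(r,R)$ gives $S=\beta(J+1+\theta)/2=\beta C$, which proves that (5) is a p-value. Windows with $r>R$ add no rejections here, since $m_r\ge m_R$. For sharpness, keep $R/\ell$ fixed and let $\beta\to0$ with $\beta\ell$ and $\beta R$ integers. Then $\pi(B)/\beta\ge C/(1+\beta C)\to C$.

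**Theorem 7.** *The boundary (6) satisfies $\pi(B^*)=\alpha$. Conversely, suppose $B(N,N)\ge M$ and $\pi(B)\le\alpha$. Then $\lfloor B(a,b)\rfloor\le B^*(a,b)$ whenever $a,b\le N$ and $B(a,b)\ge1$.*

**Proof.** Put $u=N+1-M$ and $F(n)=\alpha(n-u)_+$. By (6) and (7), a triple feasible for $B^*$ satisfies
$$k\le\alpha\min\{p+k,\ q+k,\ p+k+q-u\}.$$
In particular $p+k+q>u$. Also $k\le M$, and since $\alpha u=(1-\alpha)M$, this gives $k\le\alpha(k+u)$. Therefore
$$\begin{aligned}F(p+k+q)-F(p)-F(q)&=\alpha\big(k+\min(p,u)+\min(q,u)-u\big)\\&=\alpha\min\{p+k+q-u,\ p+k,\ q+k,\ k+u\}\ge k.\end{aligned}$$
By induction $G\le F$, so $\pi(B^*)\le\alpha$. The tile $(M,u)$ gives equality.

For the converse, let $G$ now refer to $B$, and put $k=\lfloor B(a,b)\rfloor\ge1$ and $v=\min(a,b)+1$. Applying (8) to the tile $(k,(v-k)_+)$ gives $k/\max(k,v)\le\alpha<1$. Hence $k\le\alpha v$.

It follows that $(a+1-k,k,b)$ is feasible, so $G(n)\ge k$ for $n=\max(a+b+1,u)$. Since $(M,n)$ is a tile, (8) gives
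$$M+k\le\alpha(M+n)=M+\alpha(n-u).$$
As $k\ge1$, this forces $n=a+b+1$ and $k\le\alpha(a+b+M-N)$. Together with $k\le\alpha v$, this is the assertion. ∎

The next result describes a wide scan made without any correction.

**Theorem 8.** *Fix $0<\beta<1$, and let $\gamma\in(0,1)$ solve $2^\gamma=1+(1-\beta)^\gamma$. Let $B(r-1,r-1)=\beta r$ for $1\le r\le R$, with $B=0$ elsewhere. There are constants $c_1,c_2>0$, depending only on $\beta$, such that*
$$c_1R^{\gamma-1}\le1-\pi(B)\le c_2R^{\gamma-1}.$$

**Proof.** The root exists and is unique because $2^{-\gamma}+((1-\beta)/2)^\gamma$ decreases strictly from 2 to $1-\beta/2$ on $[0,1]$. Put $Q(n)=n-G(n)$. Then $Q(n)$ is the least of $n$ and the numbers $Q(p)+Q(q)$ over feasible triples with sum $n$. Also $1-\pi(B)=\lim Q(n)/n=\inf Q(n)/n$.

For the lower bound, let $g(x)=x^\gamma$ on $[0,2R]$, continued by its tangent line. A feasible triple has $k\le\beta r$, $p,q\ge r-k>0$ and $p+k+q\ge2r-1$ for some $r\le R$. By concavity,
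$$g(p+1)+g(q+1)-g(p+k+q+1)$$
is nondecreasing in $p$ and $q$, so under these constraints it is least when $p+k+q=2r-1$. On that segment it is concave, so it is least at the endpoints, where $\{p,q\}=\{r-k,r-1\}$. There it is at least $r^\gamma((1-\beta)^\gamma+1-2^\gamma)=0$. Since $n\ge g(n+1)/2$ for $n\ge1$, induction gives $Q(n)\ge g(n+1)/2$. Hence $1-\pi(B)\ge\gamma(2R)^{\gamma-1}/2$.

For the upper bound, let $n\le2R-1$ and put $r=\lceil n/2\rceil$, $k=\lfloor\beta r\rfloor$, $p=r-k$ and $q=n-r$. There is $c_2\ge4$, depending only on $\beta$, such that $k\ge1$ and $p,q\ge4$ whenever $n\ge c_2$. The triple is then feasible, with
$$p-3\le(1-\beta)(n-3)/2,\qquad q-3\le(n-3)/2.$$
Starting from $Q(n)\le n$ for $n<c_2$, induction gives $Q(n)\le c_2(n-3)^\gamma$ for $4\le n\le2R-1$. Taking $n=2R-1$ proves the bound for $R\ge3$. For $R\le2$ it holds because $c_2\ge4$. ∎

Finally, the removal argument of Lemma 2 also works in higher dimensions. For a real field on $\mathbb Z^d$ and $r=(r_1,\dots,r_d)$, let $m_r$ count the sites $s$ with $V_s\ge V_0$ and $|s_i|<r_i$ for all $i$.

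**Theorem 9.** *For every stationary field on $\mathbb Z^d$, every $\beta>0$, and all integers $\ell\ge1$ and $J\ge0$,*
$$\mathbb P\big(m_r\le\beta r_1\cdots r_d\text{ for some integer vector }r\in[\ell,2^J\ell]^d\big)\le\beta(1+J/2)^d.$$
*For each $J$ and $d$, the factor $(1+J/2)^d$ is the smallest that holds for all $\beta$ and $\ell$.*

**Proof.** Give weight 1 to each integer interval of length $\ell$, weight $1/2$ to each interval of length $2^j\ell$ for $1\le j\le J$, and weight 0 to the others. The number of intervals of length $n$ that contain 0 and lie in $(-v,v)$ is $\min(n,(2v-n)_+)$. For $2^j\ell\le v<2^{j+1}\ell$ with $j<J$, their total weight over all lengths is
$$\ell+\tfrac12(2^{j+1}-2)\ell+\tfrac12(2v-2^{j+1}\ell)=v.$$
The total is also $v$ when $v=2^J\ell$. Weight each box by the product of the weights of its sides. The boxes that contain a site and lie in its $r$-window then have total weight $r_1\cdots r_d$.

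Let $A$ be the set of sites in $[1,n]^d$ at which the translated event occurs. Choose $t\in A$ with least value, and a window witnessing the event at $t$. Delete all members of $A$ in this window, of which there are at most $\beta r_1\cdots r_d$. Mark the boxes that contain $t$ and lie in the window. Repeat until $A$ is empty.

A marked box contains no remaining member of $A$, so it is never marked again. The original size of $A$ is therefore at most $\beta$ times the total weight of the boxes meeting $[1,n]^d$. This weight is at most $(1+J/2)^d(n+2^J\ell)^d$. Take expectations, divide by $n^d$ and let $n\to\infty$.

For sharpness, let $w_0$ be a word of $\ell$ zeros. Form $w_{j+1}$ by placing $2^j$ copies of the value $j+1$ between two copies of $w_j$. Let $(x_t)$ be the periodic sequence whose period is $w_J$ followed by $2^J$ copies of $J+1$. With $C=1+J/2$, its nonzero entries have density $C/(\ell+C)$. An entry of value $j+1$ is maximal among the sites at distance less than $2^j\ell$, and at most $2^j$ of those sites share its value.

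Make the field $x_{t_1}+\dots+x_{t_d}$ stationary by a uniform random translation over one period in each coordinate. With $\beta=\ell^{-d}$, the event occurs whenever all $d$ summands are nonzero. Its probability is therefore at least $(C/(\ell+C))^d$, which is asymptotic to $\beta C^d$ as $\ell\to\infty$. ∎
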